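# Irreversible solar investment under a variance penalty: endogenous growth in a McKean–Vlasov control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed generation model of Aïd, Basei and Pham, a consumer buys and sells solar panels while penalising the variance of her capacity, and her mean capacity converges to a finite level. We ask what happens when she cannot sell. We assume that the discount rate $\rho$ exceeds the squared volatility $\sigma^2$, and that the electricity price is independent of the weather, with bounded first moment and finite discounted second moment. Without depreciation, the optimal capacity either vanishes almost surely, or its mean is asymptotic to $we^{gt}$ with $w,g>0$. In the second case, the capacity divided by its mean converges in law to a distribution with a Pareto tail of index $1+2g/\sigma^2$. Growth occurs at every long-term price for which the reversible model predicts a positive capacity. The rate $g$ depends neither on the price nor on the unit cost of panels. It is smaller than $(\rho-\sigma^2)/3$ and tends to this value as the aversion to variance goes to infinity. Depreciation keeps the mean bounded for all degrees of aversion and all initial capacities if and only if its rate is at least $\rho-\sigma^2$.

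**JEL Classification:** C61, D25, L94, Q42.

**MSC Classification:** 93E20, 49N80, 91B62.

**Key words:** distributed generation, irreversible investment, McKean–Vlasov, balanced growth, Pareto tail.

## 1 Introduction

This paper studies the long-term investment of a consumer who dislikes intermittency and cannot resell her solar panels. Our starting point is the model of Aïd, Basei and Pham (2020) [2]. The consumer's available capacity is subject to shocks proportional to its size, and its variance is penalised. When the expected price of centralised energy converges, so does her expected capacity, and the asymptotic Pareto and Stackelberg prices of [2] are built on this limit. To stay near it, the consumer buys panels after bad shocks and sells panels after good ones. Installed panels are hard to resell, so it is natural to ask whether the long-term picture survives when she can only buy. We show that it does not.

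Unconstrained linear-quadratic McKean–Vlasov problems are solved by Riccati equations, see Basei and Pham (2018) [3]. Cone constraints on the control are treated by Hu et al. (2021) [8] on an infinite horizon without mean-field term, and by Li and Zhang (2023) [10] and Li et al. (2026) [9] with such a term. These works characterise optimal controls, and [9] shows that the feedback cannot in general be expressed through finitely many moments of the state. The closest long-term results on irreversible investment concern Cournot mean-field games. Calvia et al. (2024) [5] use geometric dynamics with depreciation and a quadratic installation cost, and prove that the mean capacity converges to a steady state. Their running profit is linear in the state, so the optimal control is deterministic. Aïd et al. (2025) [1] construct a stationary equilibrium with a Pareto tail.

It is known that multiplicative noise, combined with a floor proportional to the population average, produces Pareto laws: see Gabaix (1999) [7] and Malcai et al. (1999) [12], where the floor is imposed. Balanced growth paths also arise in the knowledge diffusion game of Lucas and Moll (2014) [11], where they are constructed by Burger et al. (2016) [4] and Porretta and Rossi (2020) [13]. We know of no earlier result in which minimising a variance generates growth.

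The mechanism is simple. Without resale, the consumer can reduce dispersion only by adding capacity in the states where it is low. This raises the mean, so that more states count as low, and she invests again.

Our first contribution is to identify the rate $g$ at which this process sustains itself. It is the unique root of a scalar equation, and it depends only on $\rho$, $\sigma$ and a parameter $k$ comparing aversion to variance with adjustment costs. We prove the sharp bound $g<(\rho-\sigma^2)/3$.

Our second and main contribution is to prove that the optimal capacity actually converges to this growth regime, unless it dies out. As in [2], no model is specified for the price. We use the assumptions of [2], a nonnegative initial capacity and a bound on the first moment of the price. Growth occurs whenever the reversible long-term capacity is positive, and for constant prices we give the exact threshold.

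Our third contribution is to find the smallest depreciation rate that rules out growth for every consumer.

Section 2 states the problem. Section 3 reduces it to a tracking problem, and Section 4 contains the main results. Section 5 adds depreciation and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Model and problem formulation

Let $(W,W^0)$ be a two-dimensional Brownian motion for a filtration $\mathbb F=(\mathcal F_t)$ satisfying the usual conditions. The weather is driven by $W$. The price $P$ is progressively measurable for the filtration $(\mathcal F^0_t)$ of $W^0$. Given an installation rate $\alpha$, the available capacity follows
$$dX_t=b\alpha_t\,dt+\sigma X_t\,dW_t,\qquad X_0=x_0\ge0. \tag{2.1}$$
The consumer minimises the cost introduced in [2]:
$$J_1(\alpha)=\mathbb E\int_0^\infty e^{-\rho t}\Big(c\alpha_t+\gamma\alpha_t^2+(1+\theta)P_t(D-X_t)+\eta\operatorname{Var}[X_t]\Big)dt. \tag{2.2}$$
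Here $D$ is her demand, $c\ge0$ is the unit cost of panels, $\theta\ge0$ measures transmission costs, and $b,\sigma,\gamma,\eta>0$. We assume throughout that
$$\rho>\sigma^2,\qquad \mathbb E\int_0^\infty e^{-\rho t}P_t^2\,dt<\infty,\qquad \sup_{t\geq 0}\mathbb E|P_t|<\infty. \tag{2.3}$$

Let $\mathbb H$ be the Hilbert space of progressively measurable processes with scalar product $\langle Z,Z'\rangle=\mathbb E\int_0^\infty e^{-\rho t}Z_tZ'_t\,dt$. In [2] the control ranges over $\mathbb H$. Here it ranges over the cone
$$\mathbb H_+=\{\alpha\in\mathbb H:\alpha\ge0\}.$$

Set $a=b\alpha$, $M_t=e^{\sigma W_t-\sigma^2t/2}$ and $M_{s,t}=M_t/M_s$. Then $X=x_0M+Ia$, where the operator $I$ and its adjoint are
$$(Ia)_t=\int_0^tM_{s,t}\,a_s\,ds,\qquad (I^*Z)_t=\mathbb E\Big[\int_t^\infty e^{-\rho(s-t)}M_{t,s}Z_s\,ds\,\Big|\,\mathcal F_t\Big].$$
The inequalities of Minkowski and Young give $\|Ia\|\le2\|a\|/(\rho-\sigma^2)$. Since $\langle1,a\rangle=\rho\langle1,X\rangle-x_0$, the cost $J_1/\eta$ equals, up to an additive constant,
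$$J(a)=\frac1k\|a\|^2+\|X-\mathbb E[X]\|^2-2\langle p,X\rangle, \tag{2.4}$$
where
$$k=\frac{b^2\eta}{\gamma},\qquad p_t=\frac{(1+\theta)P_t-\rho c/b}{2\eta}.$$

We shall restart the problem at positive times. We therefore allow any initial value $\xi\in L^2(\mathcal F_0)$ in place of $x_0$, and any $p\in\mathbb H$ independent of $W$. As in [2], means and variances are always unconditional. We write $\ell=k/(\rho-\sigma^2)$, and $\mathcal W_1$ denotes the Wasserstein distance of order one.

## 3 Optimal behaviour of the consumer

### 3.1 Reduction to a tracking problem

As is usual in mean-variance problems (see [15]), we replace the variance by the distance to a target. For $\tau\in\mathbb H$, let $S(\xi,\tau)$ be the capacity $X=\xi M+Ia$ which minimises $\|a\|^2/k+\|X-\tau\|^2$ over $a\in\mathbb H_+$. This cost is continuous and strongly convex. The minimiser is thus unique and is characterised by the first-order condition
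$$a=kU^+,\qquad U:=I^*(\tau-X)=I^*\tau-\frac{X+I^*a}{\rho-\sigma^2}. \tag{3.1}$$
The last equality follows from Fubini's theorem and $\mathbb E[M_{t,s}^2]=e^{\sigma^2(s-t)}$.

**Lemma 3.1.**

1. *$S(A\xi,A\tau)=AS(\xi,\tau)$ for $A>0$. The restriction of $X=S(\xi,\tau)$ to $[t,\infty)$ solves the tracking problem started from $X_t$ at time $t$.*
2. *$S$ is nondecreasing in $(\xi,\tau)$, and $|S(\xi,\tau)-S(\xi',\tau)|\le|\xi-\xi'|M$.*
3. *The map $\tau\mapsto S(\xi,\tau)$ is a strict contraction of $\mathbb H$.*
4. *Let $p\in\mathbb H$ be independent of $W$, with $\mathbb E|p_t|\le qe^{ht}$ for some $h\in(0,\rho/2)$. Then*
$$\mathbb E|S(\xi,\tau+p)_t-S(\xi,\tau)_t|\le C_hqe^{ht},\qquad C_h=\frac{k}{h(\rho-h)}.$$

**Proof.** Item 1 follows from scaling, concatenation of controls and uniqueness.

For item 2 we use the lattice argument of Topkis [14]; see [6] for its use in mean-field games. Let $X,X'$ be optimal for $(\xi,\tau)\le(\xi',\tau')$, with controls $a,a'$. The processes $X/M$ and $X'/M$ are absolutely continuous. Hence $X\wedge X'$ and $X\vee X'$ are admissible from $\xi$ and $\xi'$, with controls obtained by exchanging $a$ and $a'$ on $\{X>X'\}$. This exchange lowers the sum of the two costs by $2\langle\tau'-\tau,(X-X')^+\rangle\ge0$. By uniqueness, $X\wedge X'=X$. Next, with $z=|\xi-\xi'|$,
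$$S(\xi',\tau)\le S(\xi+z,\tau+zM)=S(\xi,\tau)+zM,$$
and the roles of $\xi,\xi'$ can be reversed.

For item 3, adding the variational inequalities for two targets gives
$$\|a-a'\|^2/k+\|X-X'\|^2\le\langle\tau-\tau',X-X'\rangle .$$
We conclude with $\|a-a'\|\ge\frac12(\rho-\sigma^2)\|X-X'\|$.

For item 4, both processes lie between $\underline X=S(\xi,\tau-p^-)$ and $\overline X=S(\xi,\tau+p^+)$. Since $\overline X\ge\underline X$, (3.1) gives $\overline a-\underline a\le kI^*|p|$. By independence, $\mathbb E(I^*|p|)_t\le qe^{ht}/(\rho-h)$. It remains to integrate in time. ∎

For deterministic $n\in\mathbb H$, define $\Gamma(n)_t=\mathbb E[S(\xi,n+p)_t]$.

**Proposition 3.1 (Comparison principle).** *The cost (2.4) has a unique minimiser in $\mathbb H_+$. Let $\hat X$ be the optimal capacity and $m_t=\mathbb E[\hat X_t]$. Then $\hat X=S(\xi,m+p)$, and $m$ is the unique fixed point of $\Gamma$. Moreover, $n\le\Gamma(n)$ implies $n\le m$, and $n\ge\Gamma(n)$ implies $n\ge m$.*

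**Proof.** Existence and uniqueness follow from strong convexity. For every $a$,
$$J(a)\le\|a\|^2/k+\|X-m\|^2-2\langle p,X\rangle,$$
with equality at the optimum. The optimum therefore also minimises the right-hand side, which is the tracking cost for $m+p$ up to a constant. By Lemma 3.1, $\Gamma$ is an order-preserving contraction. Its iterates from $n$ converge to $m$, monotonically in the two cases of the statement. ∎

Note that $m$ is continuous and nondecreasing.

### 3.2 Exponential targets

Fix $r\in(0,\rho/2)$. For $y\ge0$, let $X^y=S(y,e^{r\cdot})$ and define
$$u_r(y)=\mathbb E\int_0^\infty e^{-\rho t}M_t\,(e^{rt}-X^y_t)\,dt,\qquad \varphi_r=k\,u_r^+ .$$
The next result, proved in Appendix A.1, shows that $\varphi_r$ is the optimal feedback.

**Proposition 3.2.**

1. *The function $u_r$ is strictly decreasing and $1/(\rho-\sigma^2)$-Lipschitz, with a unique zero $\kappa_r\in(0,2)$. It satisfies*
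$$\frac1{\rho+\ell}\le u_r(0)\le\min\Big\{\frac1{\rho-r},\frac2{\sqrt k}\Big\},\qquad u_r(y)<\frac{2-y}{\rho-\sigma^2}. \tag{3.2}$$
*It is $C^2$ on $(0,\infty)$ and solves*
$$\tfrac12\sigma^2y^2u_r''+\big(\varphi_r+(\sigma^2-r)y\big)u_r'-(\rho-r)u_r=y-1. \tag{3.3}$$
*The functions $u_r+y/(\rho-\sigma^2)$ and $u_r-yu_r'$ are bounded.*

2. *For $\xi\ge0$ and $A>0$, we have $S(\xi,Ae^{r\cdot})_t=Ae^{rt}Y_t$, where $Y_0=\xi/A$ and*
$$dY_t=\big(\varphi_r(Y_t)-rY_t\big)dt+\sigma Y_t\,dW_t. \tag{3.4}$$

3. *Equation (3.4) has an invariant law $\mu_r$, with density*
$$f_r(y)\ \propto\ y^{-2-2r/\sigma^2}\exp\Big(-\frac2{\sigma^2}\int_y^\infty\frac{\varphi_r(z)}{z^2}\,dz\Big),\qquad y>0. \tag{3.5}$$
*Two solutions with nonnegative integrable initial values satisfy*
$$Y_t-\tilde Y_t=(Y_0-\tilde Y_0)\,e^{-rt}M_tG_t\quad\text{for some } G_t\in[e^{-\ell t},1]. \tag{3.6}$$
*In particular, $\mathcal W_1(\operatorname{law}Y_t,\mu_r)\le e^{-rt}\,\mathcal W_1(\operatorname{law}Y_0,\mu_r)$.*

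**Interpretation and comments.** The consumer installs panels exactly when her capacity is below $\kappa_r$ times the target. Above $\kappa_r$, the density $f_r$ is a pure power, with tail index $1+2r/\sigma^2$.

## 4 Looking for a growth rate

### 4.1 Balanced growth

Let $\Psi(r)=\int y\,\mu_r(dy)$. A consumer who tracks $e^{rt}$ has a mean capacity asymptotic to $\Psi(r)e^{rt}$. By Proposition 3.1, the true target is the mean itself, up to the price term. This leads to the equation $\Psi(r)=1$.

**Theorem 4.1.** *Let $\rho>\sigma^2>0$ and $k>0$. The function $\Psi$ is differentiable on $(0,\rho/2)$, with $\Psi'<0$. The equation $\Psi(g)=1$ has a unique solution $g=g(\rho,\sigma,k)$, and*
$$0<g<\frac{\rho-\sigma^2}{3}.$$
*For fixed $\rho$ and $\sigma$,*
$$g\sim\frac k\rho\quad\text{as }k\to0,\qquad\qquad g=\frac{\rho-\sigma^2}3-O(k^{-1/2})\quad\text{as }k\to\infty.$$

The proof is given in Appendix A.2.

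**Interpretation and comments.** The rate is small for a consumer who hardly minds intermittency, and close to its ceiling for one who minds it a great deal. The factor $1/3$ has a heuristic explanation, which the proof does not use. For small $\sigma$, a Pareto law with mean one and index $1+2r/\sigma^2$ has variance close to $\sigma^4/(4r^2)$. Faster growth thus lowers relative dispersion, at the cost of a larger scale in the future. The discounted variance is proportional to $1/(r^2(\rho-2r))$, which is smallest at $r=\rho/3$.

### 4.2 Long-term capacity

Our main result is proved in Appendices A.3 and A.4.

**Theorem 4.2.** *Let (2.3) hold, and let $\hat X$ be the optimal capacity for (2.1)–(2.2) under the constraint $\alpha\ge0$. Exactly one of the following holds.*

- ***Extinction.*** *The mean $\mathbb E[\hat X_t]$ is bounded, and $\hat X_t\to0$ almost surely.*
- ***Growth.*** *There is $w\in(0,\infty)$ such that, as $t\to\infty$,*
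$$e^{-gt}\,\mathbb E[\hat X_t]\to w,\qquad \mathcal W_1\Big(\operatorname{law}\frac{\hat X_t}{\mathbb E[\hat X_t]},\ \mu_g\Big)\to0 .$$

*Growth holds if $x_0$ is large enough. If $\mathbb E[P_t]\to\bar P$, growth holds as soon as*
$$(1+\theta)\bar P-\frac{\rho c}b+2\eta x_0>0. \tag{4.1}$$
*If $P\equiv\bar P$ and (4.1) fails, the consumer never invests.*

**Interpretation and comments.** With resale, the mean capacity converges to a positive multiple of the spread $(1+\theta)\bar P-\rho c/b$, see [2, Section 3.1.2]. The admissible asymptotic Pareto and Stackelberg prices of [2] place this limit in $(0,D)$, so they satisfy (4.1). At any of these prices, a consumer who cannot resell has $\mathbb P(\hat X_t>D)\to1$, since $\mu_g$ has no mass at zero. Thus neither equilibrium survives the constraint.

The price can affect whether growth starts, and it can affect the constant $w$. It has no effect on the rate or on the limiting distribution. By (4.1), growth can even occur when centralised energy is free and surplus generation earns nothing.

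The tail index of $\mu_g$ lies between $1$ and $(2\rho+\sigma^2)/(3\sigma^2)$. Hence, if $\rho\le5\sigma^2/2$, the limiting law has infinite variance, however heavily variance is penalised.

**Numerical illustration.** We take the values used in [2]: $\rho=0.1$, $\sigma=0.3$, $b=0.15$, $c=3000$ €/kW, $\theta=2$, $\gamma=1$, $\eta=87600$ and $\bar P=80$ €/MWh. With resale, the mean capacity converges to 288 MW. Without resale it is unbounded, although it grows slowly in the long run, since $g<1/300$ per year. The tail index is below $29/27$, close to Zipf's law. At a zero price, growth occurs exactly when $x_0>\rho c/(2b\eta)\approx11.4$ MW. If $\sigma$ is lowered to $0.1$, the ceiling on $g$ rises to 3% per year.

## 5 Extensions

Depreciation removes capacity without resale, and may therefore restore stability. For $\delta>0$, we keep the cost (2.2) and the constraint $\alpha\ge0$, and replace (2.1) by
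$$dX_t=(b\alpha_t-\delta X_t)\,dt+\sigma X_t\,dW_t .$$
Set $g_\delta=g(\rho+2\delta,\sigma,k)-\delta$.

**Theorem 5.1.** *Let (2.3) hold.*

1. *If $g_\delta<0$, then $\mathbb E[\hat X_t]$ is bounded for every $x_0\ge0$.*
2. *If $g_\delta>0$, then either $\mathbb E[\hat X_t]$ is bounded, or $e^{-g_\delta t}\mathbb E[\hat X_t]$ has a finite positive limit. The latter holds for $x_0$ large enough.*

*In particular, the mean is bounded for all $\eta>0$ and $x_0\ge0$ if and only if $\delta\ge\rho-\sigma^2$.*

**Proof.** In the variables $e^{\delta t}X_t$ and $e^{\delta t}a_t$, the problem becomes (2.4) with discount rate $\rho+2\delta$ and
$$p_t=e^{\delta t}\,\frac{(1+\theta)P_t-(\rho+\delta)c/b}{2\eta}.$$
Thus $\mathbb E|p_t|\le qe^{\delta t}$ for some $q>0$. Below, $\Psi$, $\Gamma$ and $g$ refer to this transformed problem.

If $\delta>g$, then $\Psi(\delta)<1$. By (A.7) and Lemma 3.1(4),
$$\Gamma(Ae^{\delta\cdot})_t\le\big(A\Psi(\delta)+x_0+C_\delta q\big)e^{\delta t}\le Ae^{\delta t}$$
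for large $A$. Proposition 3.1 gives item 1.

If $\delta<g$, we apply Lemma A.1 with $h=\max\{\delta,g/2\}$. Restarting at time $t$ replaces $q$ by $qe^{\delta t}$. Hence the limit is positive as soon as the original mean reaches $C^*q$, which gives item 2.

Finally, Theorem 4.1 shows that $g_\delta<(\rho-\sigma^2-\delta)/3$, with equality in the limit $\eta\to\infty$. ∎

**Interpretation and comments.** With $\rho=0.1$, the critical depreciation rate is 1% per year for $\sigma=0.3$ and 9% per year for $\sigma=0.1$. Whether realistic depreciation stops the growth thus depends strongly on the volatility. We have not treated the borderline case $g_\delta=0$.

## 6 Conclusions

The finite long-term capacity found in [2] relies on resale. Without resale or depreciation, and under (2.3), the optimal capacity either dies out or grows exponentially at a rate that does not depend on the price. The variance measures risk relative to the consumer's own mean, and one-sided corrections keep pushing this mean upwards. Models that combine a variance penalty with irreversible investment should take this effect into account. The problems of the firm and of the social planner under the same constraint remain open.

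## A Appendix

### A.1 Proof of Proposition 3.2

We drop the index $r$. By Lemma 3.1(2), $0\le X^{y+z}-X^y\le zM$ for $z>0$. This difference is continuous and equals $z$ at time zero. Hence $u$ is strictly decreasing and $1/(\rho-\sigma^2)$-Lipschitz.

*Feedback form.* For a deterministic initial value, the optimum among controls adapted to $W$ also satisfies (3.1) in $\mathbb F$. So $X^y$ is adapted to $W$, and $u$ does not depend on the filtration. For a random initial value $\xi\ge0$, we have $U_0=u(\xi)$. Indeed, this holds for simple $\xi$ by pasting solutions of (3.1), and in general by Lemma 3.1(2). Restarting and scaling then give $U_t=e^{rt}u(e^{-rt}X_t)$. Together with (3.1), this proves item 2.

*Bounds.* By (3.1),
$$u(y)=\frac1{\rho-r}-\frac1{\rho-\sigma^2}\Big(y+\mathbb E\int_0^\infty e^{-\rho t}M_ta_t\,dt\Big). \tag{A.1}$$
Since $a\ge0$ and $\rho-\sigma^2<2(\rho-r)$, we get $u(0)\le1/(\rho-r)$ and the last bound in (3.2). Since $a_t\le ku(0)^+e^{rt}$, we also get $(\rho-r)u(0)+\ell u(0)^+\ge1$. This gives the lower bound on $u(0)$, and hence the existence of $\kappa\in(0,2)$.

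By the definition of $U$, the process
$$e^{-(\rho-r)t}M_tu(Y_t)+\int_0^te^{-(\rho-r)s}M_s(1-Y_s)\,ds \tag{A.2}$$
is a martingale. For $y=0$, this implies $\mathbb E[e^{-\rho t}M_tU_t]\ge u(0)-t$, and so $\mathbb E[e^{-\rho t}M_ta_t]\ge k(u(0)-t)^+$. Inserting this in (A.1) and using $u(0)>0$, we obtain $ku(0)^2/2\le2$.

*Regularity.* On a compact interval of $(0,\infty)$, regard (3.3) as a linear equation with the given coefficient $\varphi$ and boundary values $u$. Its zero-order coefficient is negative, so it has a $C^2$ solution. Itô's formula and optional stopping in (A.2) identify this solution with $u$.

On $[\kappa,\infty)$, (3.3) is an Euler equation, with characteristic roots $\beta_-<0$ and $\beta_+>1$. The Lipschitz bound excludes $y^{\beta_+}$. Thus, for some constant $B$,
$$u(y)=\frac1{\rho-r}-\frac y{\rho-\sigma^2}+By^{\beta_-},\qquad y\ge\kappa .$$
This gives the two boundedness claims.

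*Invariant law.* A solution of (3.4) started in $(0,\infty)$ stays there, and (3.5) is its speed density. This density vanishes at zero faster than any power, because $\varphi(0)>0$. It has finite mass and finite mean, so it defines an invariant law. Finally, the difference quotients of $\varphi$ lie in $[-\ell,0]$. Solving the linear equation for $Y-\tilde Y$ gives (3.6). ∎

### A.2 Proof of Theorem 4.1

Fix $r$ and drop the index. We shall use the relation
$$\tfrac12\sigma^2(y^2f)'=(\varphi-ry)f. \tag{A.3}$$
All boundary terms below vanish, since $y^2f\to0$ at infinity and $f$ decays faster than any power at zero.

Set $\varphi'=ku'\mathbf 1_{y<\kappa}\le0$ and $\mathcal L=\frac12\sigma^2y^2\partial_y^2+(\varphi+(\sigma^2-r)y)\partial_y$. For bounded $\psi$ and $\lambda>0$, define a semigroup and its resolvent by
$$T_t\psi(y)=\mathbb E_y\Big[M_t\,e^{\int_0^t\varphi'(Y_s)ds}\,\psi(Y_t)\Big],\qquad R_\lambda=\int_0^\infty e^{-\lambda t}\,T_t\,dt .$$
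After the change of measure with density $M$, the generator of $Y$ is $\mathcal L$. Itô's formula therefore gives the following Feynman–Kac representation. If $z$ and $\psi$ are bounded, $z'$ is locally Lipschitz on $(0,\infty)$ and $(\lambda-\mathcal L-\varphi')z=\psi$ a.e., then $z=R_\lambda\psi$. The same holds with any bounded nonpositive function in place of $\varphi'$.

**Step 1: three identities.** Let $v=u-yu'$. Apply $y\partial_y$ to (3.3), subtract the result from (3.3), and use $\varphi u'=\varphi'u$. This gives $(\rho-r-\mathcal L-\varphi')v=1$ a.e. Hence
$$v=R_{\rho-r}1,\qquad 0<v\le2/\rho .$$

Next, define
$$j(y)=\frac2{\sigma^2y^2f(y)}\int_0^y(\Psi(r)-z)f(z)\,dz .$$
By (A.3) and l'Hôpital's rule, $j$ tends to $\Psi(r)/\varphi(0)$ at zero and to $1/r$ at infinity, so it is bounded. It solves
$$\tfrac12\sigma^2y^2j'+(\varphi-ry)j=\Psi(r)-y. \tag{A.4}$$
Differentiating gives $(r-\mathcal L-\varphi')j=1$ a.e., and hence $j=R_r1$.

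Finally, let $Y$ be stationary, and write its drift as $(\varphi-y\varphi')+(\varphi'-r)y$. Variation of constants and the Markov property give
$$\mathbb E[Y_tj(Y_t)]=e^{-rt}\int y\,(T_tj)f+\int_0^te^{-rs}\Big(\int(\varphi-y\varphi')(T_sj)f\Big)ds .$$
We have $\varphi-y\varphi'=kv\mathbf 1_{y<\kappa}$. Letting $t\to\infty$, we obtain
$$\int yjf=k\int_0^\kappa(R_{\rho-r}1)(R_r^21)\,f. \tag{A.5}$$

**Step 2: dependence on $r$.** Let a tilde denote the objects associated with another rate $\tilde r\in(0,\rho/2)$. The function $d=\tilde u-u$ is bounded by Proposition 3.2. By (3.3),
$$(\rho-r-\mathcal L-\chi)d=(\tilde r-r)\tilde v,$$
where $\chi=\tilde u'(\tilde\varphi-\varphi)/d$ on $\{d\ne0\}$ and $\chi=\varphi'$ elsewhere. Since $-\ell\le\chi\le0$, the Feynman–Kac representation gives $|d|\le4|\tilde r-r|/\rho^2$.

Let $\tilde r\to r$. By (3.3), $\tilde u''$ is locally bounded uniformly in $\tilde r$, so $\tilde u'\to u'$ locally uniformly. Thus $\tilde v\to v$, and $\chi\to\varphi'$ outside the point $\kappa$, where $Y$ spends zero time. Dominated convergence in the representation of $d$ gives
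$$\frac{\tilde\varphi-\varphi}{\tilde r-r}\to k\mathbf 1_{y<\kappa}R_{\rho-r}^21\qquad\text{boundedly, for }y\ne\kappa .$$

We also record that
$$\mathcal W_1(\mu_r,\mu_{\tilde r})\le\Big(\frac{4k}{\rho^2}+\Psi(r)\Big)\frac{|\tilde r-r|}{\tilde r}. \tag{A.6}$$
To see this, take $Y$ stationary for $r$, and let $\tilde Y$ solve the equation for $\tilde r$ with the same noise and initial value. Their difference solves a linear equation with drift coefficient at most $-\tilde r$ and source $(\tilde\varphi-\varphi)(Y)-(\tilde r-r)Y$. So $\mathbb E|\tilde Y_t-Y_t|$ is bounded by the right-hand side of (A.6), and we let $t\to\infty$.

**Step 3: monotonicity.** Integrate (A.4) against $\tilde f$ and use (A.3) for $\tilde f$:
$$\Psi(\tilde r)-\Psi(r)=\int j\,\big(\tilde\varphi-\varphi-(\tilde r-r)y\big)\tilde f .$$
By (3.5), $\tilde f\to f$ pointwise, and $(1+y)\tilde f$ has an integrable bound for $\tilde r$ near $r$. Step 2 and (A.5) then give
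$$\Psi'(r)=k\int_0^\kappa\Big((R_{\rho-r}^21)(R_r1)-(R_{\rho-r}1)(R_r^21)\Big)f .$$
For each $y$, the ratio $R_\lambda^21/R_\lambda1$ is the mean of the probability measure proportional to $e^{-\lambda t}T_t1(y)\,dt$. This mean is strictly decreasing in $\lambda$. Since $\rho-r>r$, we conclude that $\Psi'(r)<0$.

**Step 4: location of the root.** Integrating (A.3) against $1$ and $1/y$ gives
$$\int\varphi f=r\Psi(r),\qquad \int\frac\varphi y f=r+\frac{\sigma^2}2 .$$
Let $y_0=(\rho-\sigma^2)/(2(\rho+\ell))$. By Proposition 3.2, $\varphi\ge k/(2(\rho+\ell))$ on $[0,y_0]$. If $\mu_r([0,y_0])\ge1/2$, it follows that $\Psi(r)\ge k/(4r(\rho+\ell))$.

Otherwise, we use that $y^{2+2r/\sigma^2}f$ is nondecreasing. Conditioned on $(y_0,\infty)$, the law $\mu_r$ dominates the Pareto law of index $1+2r/\sigma^2$ on that interval, so $\Psi(r)\ge y_0\sigma^2/(4r)$. The two bounds show that $\Psi(r)\to\infty$ as $r\to0$.

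Now integrate (3.3) against $f$, and integrate by parts twice using (A.3):
$$\Psi(r)-1+(\rho-r)\int uf\;=\;\sigma^2\int yu'f\;=\;(2r+\sigma^2)\int uf-2\int\frac{\varphi u}yf .$$
Suppose that $\Psi(r)\ge1$. The middle term is negative, so $\int uf<0$. Equating the outer terms gives
$$(\rho-\sigma^2-3r)\int(-u)f=\Psi(r)-1+2\int\frac{\varphi u}yf>0 .$$
Hence $r<(\rho-\sigma^2)/3$. With Step 3, this proves existence, uniqueness and the bounds on $g$.

**Step 5: limits.** Take $r=g$. The last identity and (3.2) give
$$(\rho-\sigma^2-3g)\int(-u)f\le(2g+\sigma^2)\,u(0)\le\frac{2\rho}{\sqrt k}.$$
By (3.2) again, $-u\ge(y-2)^+/(\rho-\sigma^2)-2/\sqrt k$. A stationary solution satisfies $Y_1\ge Y_0e^{-\rho}M_1$ and $\mathbb E[Y_0]=1$. Jensen's inequality then yields
$$\int(y-2)^+f\ge\mathbb E(e^{-\rho}M_1-2)^+>0 .$$
So $\int(-u)f$ is bounded away from zero for large $k$, and $\rho-\sigma^2-3g=O(k^{-1/2})$.

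As $k\to0$, we have $g=k\int u^+f\le2k/\rho$, and $u(0)\to1/\rho$ by (3.2). Moreover, $Y_t\le Y_0M_t+\int_0^tM_{s,t}\varphi(Y_s)\,ds$. By Jensen's inequality,
$$\int(y\wedge1)f\le\mathbb E[M_t\wedge1]+gt .$$
Letting $k\to0$ and then $t\to\infty$ shows that $\mu_g$ concentrates at zero. The functions $u^+$ are uniformly bounded and uniformly Lipschitz, so $g/k=\int u^+f\to1/\rho$. ∎

### A.3 Convergence to balanced growth

**Lemma A.1.** *Consider (2.4) with $0\le\xi\in L^2(\mathcal F_0)$ and with $p\in\mathbb H$ independent of $W$. Assume that $\mathbb E|p_t|\le qe^{ht}$, where $q>0$ and $g/2\le h<g$. Let $Y$ solve (3.4) with $r=g$ and $Y_0=1$. Then $e^{-gt}m_t$ has a finite limit $w$, and*
$$\mathbb E|e^{-gt}\hat X_t-wY_t|\to0 .$$
*Moreover, $w>0$ if $\mathbb E[\xi]\ge C^*q$, where $C^*$ depends only on $\rho,\sigma,k,h$.*

**Proof.** We begin with two estimates for exponential targets. Let $A>0$ and $r\in(0,\rho/2)$. The solution of (3.4) started from zero lies below a stationary one. By (3.6),
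$$\mathbb E[S(\xi,Ae^{r\cdot})_t]\le Ae^{rt}\Psi(r)+\mathbb E[\xi]. \tag{A.7}$$
Comparing instead with the solution started from any $0\le Z\in L^1(\mathcal F_0)$, we get
$$\begin{aligned}\mathbb E[S(\xi,Ae^{r\cdot})_t]\ge{}&Ae^{rt}\Psi(r)-A\,\mathcal W_1(\operatorname{law}Z,\mu_r)\\&+e^{-\ell t}\,\mathbb E(\xi-AZ)^+-\mathbb E(\xi-AZ)^-.\end{aligned} \tag{A.8}$$

We apply Proposition 3.1 to positive functions $n_t=Ae^{gt}+Be^{ht}$. The exponential tangent to $n$ at time $t$ is $s\mapsto A_te^{r_ts}$, where $r_t=n_t'/n_t$ and $A_t=n_te^{-r_tt}$. Note that
$$n_t(g-r_t)=(g-h)Be^{ht}.$$
By Theorem 4.1, there is $c_0>0$ such that $|\Psi(r)-1|\ge c_0|r-g|$ on $(0,\rho/2)$. Put $c_1=c_0(g-h)$. We use two cases.

- If $B>0$, then $\log n$ is convex, so the tangent lies below $n$. We have $A_t\le A+B$, $h<r_t<g$ and $n_t\Psi(r_t)\ge n_t+c_1Be^{ht}$.
- If $B=-A/2$, then $\log n$ is concave, so the tangent lies above $n$. We have $g<r_t\le2g-h<\rho/2$ and $n_t\Psi(r_t)\le n_t-c_1|B|e^{ht}$.

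To bound $\Gamma(n)_t$ at a given time $t$, we first remove $p$, with an error at most $C_hqe^{ht}$ by Lemma 3.1(4). We then replace $n$ by its tangent at $t$, using Lemma 3.1(2), and apply (A.7) or (A.8).

**Step 1: upper bound.** Take $B=-A/2$. Then
$$\Gamma(n)_t-n_t\le(C_hq-c_1A/2)e^{ht}+\mathbb E[\xi],$$
which is nonpositive for all $t$ when $A$ is large. Hence $m\le n$, and $w:=\limsup_{t\to\infty} e^{-gt}m_t$ is finite.

**Step 2: lower bound.** Take $A=B=2C_hq/c_1$, and $Z=0$ in (A.8). Then
$$\Gamma(n)_t-n_t\ge\tfrac12c_1Be^{ht}-2B\Psi(h)+e^{-\ell t}\,\mathbb E[\xi].$$
Choose $T\ge0$ with $c_1e^{hT}\ge4\Psi(h)$. The right-hand side is nonnegative for $t\ge T$. It is also nonnegative for $t\le T$, provided that $\mathbb E[\xi]\ge2B\Psi(h)e^{\ell T}=:C^*q$. In that case $m\ge n$, and $w>0$.

**Step 3: the mean controls the distribution.** Let $w'>w$, and choose $t_0$ such that $m_t\le w'e^{gt}$ for $t\ge t_0$. After $t_0$, the process $\hat X$ lies below the capacity that optimally tracks $w'e^{gt}+p_t$ from $\hat X_{t_0}$. By Lemma 3.1(4) and (3.6),
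$$\mathbb E(\hat X_t-w'e^{gt}Y_t)^+\le C_hqe^{ht}+\mathbb E|\hat X_{t_0}-w'e^{gt_0}Y_{t_0}|,\qquad t\ge t_0 .$$
Divide by $e^{gt}$, let $t\to\infty$, and then let $w'\downarrow w$. Since $\mathbb E[Y_t]\to1$, we get $\mathbb E(e^{-gt}\hat X_t-wY_t)^+\to0$. The identity $|z|=2z^+-z$ gives
$$\mathbb E|e^{-gt}\hat X_t-wY_t|=w-e^{-gt}m_t+o(1). \tag{A.9}$$

**Step 4: the upper limit is a limit.** We may assume $w>0$. Choose $t_i\to\infty$ with $e^{-gt_i}m_{t_i}\to w$. Restart at $t_i$, and divide the capacity and $p$ by $we^{gt_i}$. By Lemma 3.1(1), the rescaled mean is the fixed point of the corresponding map $\Gamma_i$.

The new initial value is $\xi_i=e^{-gt_i}\hat X_{t_i}/w$, and $q$ is replaced by $q_i=qe^{(h-g)t_i}/w\to0$. Put $Z_i=Y_{t_i}$. By (A.9) and Proposition 3.2,
$$\mathbb E|\xi_i-Z_i|\to0,\qquad \mathcal W_1(\operatorname{law}Z_i,\mu_g)\to0 .$$

Fix $\varepsilon\in(0,1/2)$, and take $A=1-\varepsilon$ and $0<B\le\varepsilon/2$. Then $A_t\le1-\varepsilon/2$, so
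$$\xi_i-A_tZ_i\ge\tfrac12\varepsilon Z_i-|\xi_i-Z_i| .$$
Also $g-r_t\le2hB$. By (A.6), $\mathcal W_1(\mu_g,\mu_{r_t})\le c_2B$ with $c_2=2+8k/\rho^2$. Applying (A.8) with $Z=Z_i$, we obtain
$$\Gamma_i(n)_t-n_t\ge c_1Be^{ht}-c_2B+\tfrac12\varepsilon e^{-\ell t}-\varepsilon_ie^{ht},\qquad t\ge0,$$
where $\varepsilon_i\to0$ does not depend on $t$.

Choose $T\geq 0$ with $c_1e^{hT}\ge2c_2$, and then $B$ so small that $c_2B\le\frac12\varepsilon e^{-\ell T}$. Considering $t\le T$ and $t\ge T$ separately, the right-hand side is at least $(c_1B/2-\varepsilon_i)e^{ht}$. This is nonnegative for large $i$. For such $i$, Proposition 3.1 gives
$$m_{t_i+t}\ge(1-\varepsilon)\,w\,e^{g(t_i+t)},\qquad t\ge0 .$$
Since $\varepsilon$ is arbitrary, $e^{-gt}m_t\to w$, and (A.9) completes the proof. ∎

### A.4 Proof of Theorem 4.2

Choose $q>0$ with $\mathbb E|p_t|\le q$ for all $t$, and set $h=g/2$. Suppose that $m_t\ge C^*q$ for some $t$. This is the case if $m$ is unbounded or if $x_0$ is large. Lemma A.1, applied from time $t$, then yields the growth alternative.

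Suppose now that $m_t\uparrow m_\infty<\infty$, so that the optimal control satisfies $\mathbb E\int_0^\infty a_t\,dt<\infty$. Let $E_t=\{M_t\le1\}$, and note that $\mathbb P(E_t)\to1$. On $E_t$ we have $M_{s,t}\le M_s^{-1/2}M_{s,t}^{1/2}$, and therefore
$$\mathbb E[M_{s,t}\mathbf 1_{E_t}\,|\,\mathcal F_s]\le\min\big\{1,\ M_s^{-1/2}e^{-\sigma^2(t-s)/8}\big\}.$$
Since $\hat X=x_0M+Ia$, dominated convergence gives
$$\mathbb E[\hat X_t\mathbf 1_{E_t}]\to0. \tag{A.10}$$
Thus $\hat X_t\to0$ in probability. As $\hat X$ is a submartingale bounded in $L^1$, the convergence is almost sure. This proves the dichotomy.

Still in the bounded case, assume that $\mathbb E[p_t]\to\bar p$. The process
$$V_t:=I^*(m+p)_t=\mathbb E\Big[\int_t^\infty e^{-\rho(s-t)}(m_s+p_s)\,ds\,\Big|\,\mathcal F_t^0\Big]$$
is independent of $W$. It satisfies $\mathbb E|V_t|\le(m_\infty+q)/\rho$ and $\mathbb E[V_t]\to(m_\infty+\bar p)/\rho$. By (3.1), $a\le k|V|$. Splitting according to whether $M_{t,s}\le N$, we find
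$$\mathbb E(I^*a)_t\le N(m_\infty-m_t)+\frac{k(m_\infty+q)}\rho\int_0^\infty e^{-\rho s}\,\mathbb E[M_s\mathbf 1_{M_s>N}]\,ds .$$
Letting $t\to\infty$ and then $N\to\infty$ shows that $\mathbb E(I^*a)_t\to0$. By (3.1) and (A.10), for a.e. $t$,
$$\frac1k\,\mathbb E[a_t]\ge\mathbb E[U_t\mathbf 1_{E_t}]=\mathbb P(E_t)\,\mathbb E[V_t]+o(1)=\frac{m_\infty+\bar p}\rho+o(1).$$
The left-hand side is integrable in time, so $x_0+\bar p\le m_\infty+\bar p\le0$. Condition (4.1) reads $x_0+\bar p>0$, and therefore implies growth.

Finally, let $p$ be constant with $x_0+p\le0$. For the target $x_0+p$, the control $a=0$ gives $U\le0$, so it satisfies (3.1). Hence $m\equiv x_0$ is the fixed point of $\Gamma$, and the consumer never invests. ∎
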